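# Semidefinite Size Lower Bounds for Implicit Geometric Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP relaxation of weighted independent set for $n$ geometric ranges has one constraint for every point of space. Chekuri, Har-Peled and Quanrud approximate it in nearly linear time for planar ranges that have low union complexity and fast emptiness oracles. We ask when this LP can be replaced by a small linear or semidefinite program that depends on the ranges but not on their weights. We prove unconditional lower bounds on the size of such programs; they are not bounds on running time.

There are $n$ parallelograms with fast emptiness oracles for which any polylogarithmic approximation requires size $n^2/\operatorname{polylog} n$. For unit disks, a $(1+\varepsilon)$-approximation requires size $n/(\varepsilon\operatorname{polylog} n)$ when $1/n\le\varepsilon\le 1/\operatorname{polylog} n$. For axis-parallel boxes in fixed dimension $d\ge3$, the best worst-case ratio at size $\lambda n$ is $\Theta((\log n/\log\lambda)^{d-2})$ for $\log^2n\le\lambda\le n$. All three results follow from one bound on positive semidefinite rank, which sharpens the method of Lee, Raghavendra and Steurer.

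## 1. Introduction

Let $R$ be a set of $n$ ranges in $\mathbb R^d$ with weights $c\ge0$, and let $R(p)$ be the set of ranges containing a point $p$. The standard relaxation of maximum weight independent set is

$$\max\ \langle c,x\rangle\quad\text{s.t.}\quad x\ge0,\qquad \sum_{r\in R(p)}x_r\le1\ \text{ for all }p\in\mathbb R^d. \tag{1.1}$$

For simple shapes, it can be written out with $O(n^d)$ constraints, one for each cell of the arrangement.

Chekuri, Har-Peled and Quanrud [17] treat geometric LPs in two settings. When the points are listed in the input, fast emptiness oracles suffice for a nearly linear time approximation scheme. This covers, for example, boxes in any fixed dimension. For the implicit LP (1.1), their Theorem 2.3 gives time $\widetilde O(n/\varepsilon^4)$, but it also requires the ranges to be planar and to have nearly linear union complexity. We study these two extra requirements, and the polynomial dependence on $1/\varepsilon$.

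**Compact formulations in geometry.** A natural way to extend the theorem is to replace (1.1) by a small program with nearly the same feasible region. One may keep a few well-chosen points, or add variables for canonical subsets and for the nodes of a search tree.

Such replacements often exist. For disks, $O(n)$ points give a constant factor: for each disk, take $O(1)$ points piercing all the disks that meet it and are at least as large. For axis-parallel rectangles, a segment tree gives an exact LP of size $O(n\log n)$ (Lemma 5.2). The fast algorithms for piercing boxes of Agarwal et al. [20] and of Bhore and Chan [21] also restrict attention to a reduced set of candidate points, at the price of a constant factor.

**Limitations of previous work.** The known evidence that (1.1) is hard concerns its exact separation problem, which is to find a deepest point. This problem is 3SUM-hard for disks [5], and hard under the hyperclique hypothesis for boxes [18, 19]. These results do not address large approximation factors. Moreover, both hypotheses have recently been refuted [22, 23, 24].

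Unconditional size bounds are known for independent set in general graphs [10, 11, 13] and for constraint satisfaction [11, 12]. They concern polytopes with exponentially many facets, where losing a constant factor in the exponent is harmless. In the plane our whole question lies between $n$ and $n^2$, and such a loss would leave nothing. We know of no earlier superlinear bound for constant-factor linear or semidefinite extended formulations of (1.1).

**Our contributions.** We allow any semidefinite program, with any auxiliary variables, and measure it by the order of its matrix. The program may depend arbitrarily on the ranges, but it must serve all weights.

**(A) Parallelograms.** There are $n$ parallelograms with fast emptiness oracles for which every polylogarithmic approximation has size $n^2/\operatorname{polylog} n$. Writing out the arrangement is therefore essentially optimal. If any $t$ ranges must have union complexity $O(tf)$, where $\operatorname{polylog} n\le f\le n$, the bound becomes $nf/\operatorname{polylog} n$.

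**(B) Unit disks.** Accuracy $1+\varepsilon$ requires size $n/(\varepsilon\operatorname{polylog} n)$ for $1/n\le\varepsilon\le1/\operatorname{polylog} n$. In particular, the disk LP of [17, Example 5.1] has no exact formulation of truly subquadratic size.

**(C) Boxes.** We determine the tradeoff between size and ratio in every fixed dimension $d\ge 3$. The best ratio at nearly linear size is $\Theta((\log n/\log\log n)^{d-2})$. A linear program attains it.

**Scope.** The algorithm of [17] changes its candidate points as the weights evolve, and our bounds do not exclude fast algorithms of that kind. The bounds also concern the relaxation (1.1) itself. They do not apply to programs that need only contain the integral solutions, such as the theta body.

## 2. Background and formal statement of results

The dimension $d$ is fixed, constants may depend on it, and $n$ is sufficiently large. We write $\log$ for $\log_2$ and $[N]=\{1,\dots,N\}$. Let $Q(R)\subseteq\mathbb R^R$ be the feasible region of (1.1), and let $\mathbb S^s_+$ be the cone of $s\times s$ positive semidefinite matrices.

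**Definition 2.1.** An *$\alpha$-formulation of size $s$* for $R$ is a set $F=\pi(\mathbb S_+^s\cap V)$, with $V$ an affine subspace and $\pi$ an affine map, such that $Q(R)\subseteq F$ and

$$\sup_{x\in F}\langle c,x\rangle\le\alpha\max_{x\in Q(R)}\langle c,x\rangle\qquad\text{for all }c\ge0.$$

It is *linear* if $V$ consists of diagonal matrices.

This is the usual notion of an approximate extended formulation [8]. Taking $c$ to be an indicator vector shows that $\sum_{r\in T}x_r\le\alpha$ on $F$ whenever the ranges of $T$ have a common point.

We use one direction of the factorization theorem.

**Fact 2.1 ([2, 6, 10]).** *Let $F=\pi(\mathbb S^s_+\cap V)$. Given finitely many points $x_i\in F$ and affine functions $\ell_j$ that are nonnegative on $F$, there are $X_i,Y_j\in\mathbb S_+^{s+1}$ with $\ell_j(x_i)=\operatorname{tr}(X_iY_j)$.*

This is semidefinite duality in the smallest face of $\mathbb S^s_+$ that contains $\mathbb S^s_+\cap V$. The extra coordinate holds the constant $\inf_F\ell_j$.

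### 2.1. Results

**Theorem 2.1.** *For every $d\ge2$ there is a constant $C$ with the following property. If $\alpha\ge1$ and $(\alpha\log n)^C\le f\le n$, then there is a set $R$ of $n$ parallelepipeds in $\mathbb R^d$ such that*

*(a) $R$ splits into $O(\alpha\log n)$ classes, each of which becomes a set of axis-parallel boxes after a shear;*

*(b) every range meets fewer than $f$ others;*

*(c) every $\alpha$-formulation for $R$ has size at least $nf^{d-1}/(\alpha\log n)^C$.*

Suppose that $\alpha$ is polylogarithmic. By (a), one orthogonal search structure per class gives nearly linear emptiness oracles with deletions, in the sense of [17], for both the range space and its dual. By (b), the explicit LP has $O(nf^{d-1})$ constraints, so (c) is tight up to polylogarithmic factors. In the plane, (b) also bounds the union complexity of any $t$ ranges by $O(tf)$.

The next theorem applies to ranges that do satisfy the hypotheses of [17] when $d=2$.

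**Theorem 2.2.** *For every $d\ge2$ there is a constant $C$ with the following property. If $1/n\le\varepsilon\le\log^{-C}n$, then there are $n$ unit balls in $\mathbb R^d$ for which every $(1+\varepsilon)$-formulation has size at least $n/(\varepsilon^{d-1}\log^Cn)$.*

For boxes, the upper and lower bounds on the ratio agree up to a constant.

**Theorem 2.3.** *Let $d\ge3$ and $\log^2n\le\lambda\le n$.*

*(a) There are $n$ axis-parallel boxes in $\mathbb R^d$ for which every $\alpha$-formulation of size at most $\lambda n$ has $\alpha=\Omega((\log n/\log\lambda)^{d-2})$.*

*(b) Every set of $n$ axis-parallel boxes in $\mathbb R^d$ has a linear $\alpha$-formulation of size at most $\lambda n$ with $\alpha=O((\log n/\log\lambda)^{d-2})$.*

**Corollary 2.1.** *For boxes in $\mathbb R^3$ and every sufficiently large constant $\alpha$, the worst-case size of the smallest $\alpha$-formulation is $n^{1+\Theta(1/\alpha)}$.*

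### 2.2. Technical ideas and other related work

We use configurations in which many points have depth $M$, while a random subfamily has depth much smaller than $M$. A formulation must certify, for almost every such subfamily, that each of these points is shallow. We show that the certificates for different points can share very little.

The outline is that of Lee, Raghavendra and Steurer [11], which extends the linear case in [12]. One rescales a factorization, replaces one side by the square of a low-degree matrix polynomial, and shows that this polynomial has very low degree on a typical small set of variables.

In [11] the rescaled matrices have norm quadratic in the size $s$, and the resulting exponent is about half that of the upper bound. We instead reweight the points so that the corresponding bound is linear in $s$, which preserves the exponent. The reweighting lemma is a matrix version of a lemma on leverage scores of Cohen et al. [9], and is related to Forster's transform [4].

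Our test function is the low-degree part of a planted distribution, as in the pseudo-calibration of Barak et al. [14]. Brown-Cohen and Raghavendra [15] used that idea against linear formulations. Replacing a line by two large disks comes from Aronov and Har-Peled [5]. The grids of equal-volume boxes in Section 5 are a standard configuration; see, e.g., [7]. Our upper bound combines the sweep of Imai and Asano [1] with the interval decomposition used in [3, 21]. For faster algorithms when the points are explicit, see [16].

Bhore and Chan [21, Remark 2.4] sketch a nearly linear time piercing algorithm with an extra loss of only $(\log\log n)^d$. By Theorem 2.3(a), for $d\ge3$ no formulation of (1.1) of nearly linear size has so small a loss.

## 3. Positive semidefinite rank of range spaces

This section uses no geometry.

**Setting 3.1.** Let $(P,R)$ be a finite range space with $m=|P|$, and let $k\ge2$. Every point lies in exactly $M$ ranges, and any $k$ distinct ranges have at most $\nu m$ common points. Let $\xi\in\{0,1\}^R$ have independent coordinates, each equal to $1$ with probability $\rho\in(0,1/2]$. Write

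$$|\xi|_p=\sum_{r\in R(p)}\xi_r,\qquad L=3(M/\rho)^{2k-2}.$$

**Theorem 3.1.** *In Setting 3.1, let $\mathcal E\subseteq\{0,1\}^R$ have probability at least $1-1/(2L)$. Suppose that $X(\xi),Y_p\in\mathbb S_+^s$ satisfy*

$$\operatorname{tr}(X(\xi)Y_p)=1-\frac{2|\xi|_p}{M}\qquad\text{for all }\xi\in\mathcal E,\ p\in P. \tag{3.1}$$

*Then, for a constant $c_k>0$ depending only on $k$,*

$$s\,\ln^k(Ls)\ \ge\ \frac{c_k}{\nu L^{k+2}}. \tag{3.2}$$

Throughout the proof we set $X(\xi)=0$ outside $\mathcal E$. Thus $0\le\operatorname{tr}(X(\xi)Y_p)\le1$ for all $\xi$.

### 3.1. A test for each point

The functions $\chi_J(\xi)=\prod_{r\in J}(\xi_r-\rho)/\sqrt{\rho(1-\rho)}$, for $J\subseteq R$, form an orthonormal basis. Let $\mathbf 1$ be the all-ones vector, and define

$$\psi_p(\xi)=\sum_{\substack{J\subseteq R(p)\\|J|\le2k-2}}\chi_J(\mathbf 1)\chi_J(\xi)=\sum_{\substack{J\subseteq R(p)\\|J|\le2k-2}}\ \prod_{r\in J}\Big(\frac{\xi_r}{\rho}-1\Big).$$

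**Lemma 3.1.** *For every $p\in P$:*

*(a) $|\psi_p|\le L$.*

*(b) If $g\ge0$ on $\{0,1\}^R$ and $g$ has degree at most $2k-2$ in the variables of $R(p)$, then $\mathbb E[\psi_pg]\ge0$.*

*(c) $\mathbb E[\psi_p\operatorname{tr}(XY_p)]\le-1/2$.*

*Proof.* We have $|\psi_p|\le\sum_{j\le2k-2}(M/\rho)^j/j!\le L$, which is (a).

If $g$ depends only on the variables of $R(p)$ and has degree at most $2k-2$, then orthonormality gives $\mathbb E[\psi_pg]=g(\mathbf 1)$. Conditioning on the variables outside $R(p)$ gives (b).

The same identity gives $\mathbb E[\psi_p\cdot(1-2|\xi|_p/M)]=-1$. The second factor has absolute value at most $1$, so replacing it by zero outside $\mathcal E$ changes the expectation by at most $L/(2L)$. This is (c). ∎

### 3.2. Rescaling the factorization

We next arrange that every point uses at most twice its share of the $s$ dimensions.

**Lemma 3.2.** *There are $U(\xi),Z_p\in\mathbb S^s_+$ such that*

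$$\sum_pZ_p\preceq I,\qquad \operatorname{tr}Z_p\le\frac{2s}{m},\qquad \operatorname{tr}U(\xi)\le2,\qquad \sum_p\mathbb E[\psi_p\operatorname{tr}(UZ_p)]\le-\frac14.$$

*Proof.* Choose $\gamma>0$ so that $\gamma\operatorname{tr}X(\xi)\le m$ for all $\xi$, and put $\kappa=2s/m$. For $w\in(0,1]^P$ let

$$S(w)=\gamma I+\sum_pw_pY_p,\qquad \Phi(w)=\kappa\sum_p\ln w_p-\ln\det S(w).$$

Since $\det S(w)\ge\gamma^s$, the function $\Phi$ tends to $-\infty$ when any $w_p$ tends to $0$. It therefore has a maximizer $w$. Write $S=S(w)$ and set

$$Z_p=w_pS^{-1/2}Y_pS^{-1/2},\qquad U(\xi)=\tfrac1mS^{1/2}X(\xi)S^{1/2}.$$

Then $\sum_pZ_p=I-\gamma S^{-1}\preceq I$, and

$$\operatorname{tr}U=\frac1m\Big(\gamma\operatorname{tr}X+\sum_pw_p\operatorname{tr}(XY_p)\Big)\le2.$$

We have $w_p\,\partial\Phi/\partial w_p=\kappa-\operatorname{tr}Z_p$. At the maximizer this is nonnegative, and it is zero when $w_p<1$. Hence $\operatorname{tr}Z_p\le\kappa$, with equality when $w_p<1$.

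The traces of the $Z_p$ sum to at most $s$, so at most $s/\kappa=m/2$ points have $w_p<1$. Thus $\sum_pw_p\ge m/2$. Since $\operatorname{tr}(UZ_p)=(w_p/m)\operatorname{tr}(XY_p)$, the last inequality follows from Lemma 3.1(c). ∎

### 3.3. Reducing the degree

Let $G(\xi)=\sum_p\psi_p(\xi)Z_p$. Its entries have degree at most $2k-2$. By Lemmas 3.1(a) and 3.2, its eigenvalues lie in $[-L,L]$ and $\mathbb E\operatorname{tr}(UG)\le-1/4$. We replace $U$ by the square of a polynomial in $G$.

**Lemma 3.3.** *There is a symmetric matrix polynomial $B(\xi)$ of degree at most $\Delta=O(kL\ln(Ls))$ with $\mathbb E\|B\|_F^2=1$ and $\mathbb E\operatorname{tr}(B^2G)\le-1/64$.*

*Proof.* Let $\mu^-(\xi)\in[0,L]$ be the least nonnegative number with $G(\xi)\succeq-\mu^-(\xi)I$. Then $\operatorname{tr}(UG)\ge-2\mu^-$, so $\mathbb E\mu^-\ge1/8$. Consequently $\mu^-\ge1/16$ with probability at least $1/(16L)$.

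Put $h=\lceil17L\ln(2^{11}L^2s)\rceil$. For each $\xi$ and each eigenvalue $\mu$ of $G(\xi)$, counted with multiplicity, give the pair $(\xi,\mu)$ the weight $\Pr[\xi]\,(1-\mu/L)^{2h}$. The total weight is at least

$$\frac1{16L}\Big(1+\frac1{16L}\Big)^{2h}.$$

The pairs with $\mu>-1/32$ have total weight at most $s(1+1/(32L))^{2h}$. Their share $\beta$ of the weight therefore satisfies

$$\beta\le16Ls\Big(1-\frac1{32L+2}\Big)^{2h}\le16Ls\,e^{-h/(17L)}\le\frac1{128L}.$$

Let $B$ be the scalar multiple of $(I-G/L)^h$ with $\mathbb E\|B\|_F^2=1$. Its degree is at most $\Delta=(2k-2)h$. The quantity $\mathbb E\operatorname{tr}(B^2G)$ is the weighted mean of $\mu$, which is at most

$$-\frac{1-\beta}{32}+\beta L\le-\frac1{32}+2\beta L\le-\frac1{64}.\qquad∎$$

### 3.4. Putting the bound together

*Proof of Theorem 3.1.* Expand $B=\sum_{|J|\le\Delta}B_J\chi_J$, so that $\sum_J\|B_J\|_F^2=1$. For a point $p$, write $B=B_p'+B_p''$, where $B_p''$ collects the terms with $|J\cap R(p)|\ge k$. Define $a_p,b_p\ge0$ by

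$$a_p^2=\mathbb E\|BZ_p^{1/2}\|_F^2,\qquad b_p^2=\mathbb E\|B_p''Z_p^{1/2}\|_F^2.$$

The function $\|B_p'Z_p^{1/2}\|_F^2$ is nonnegative and has degree at most $2k-2$ in the variables of $R(p)$. So Lemma 3.1(b) applies to it. By orthogonality its mean is at most $a_p^2$. Using the inequality $\big|\|u\|^2-\|v\|^2\big|\le\|u-v\|(\|u\|+\|v\|)$ and Cauchy–Schwarz, we get

$$\mathbb E\big[\psi_p\|BZ_p^{1/2}\|_F^2\big]\ \ge\ \mathbb E\big[\psi_p\|B_p'Z_p^{1/2}\|_F^2\big]-2La_pb_p\ \ge\ -2La_pb_p.$$

The left sides sum to $\mathbb E\operatorname{tr}(B^2G)$. Lemma 3.3 now gives

$$\frac1{64}\le2L\Big(\sum_pa_p^2\Big)^{1/2}\Big(\sum_pb_p^2\Big)^{1/2}. \tag{3.3}$$

Since $\sum_pZ_p\preceq I$, we have $\sum_pa_p^2\le1$. For the other factor,

$$b_p^2\le\operatorname{tr}Z_p\sum_{J:\,|J\cap R(p)|\ge k}\|B_J\|_F^2.$$

A fixed $J$ has at most $\Delta^k/2$ subsets of size $k$, and each is contained in $R(p)$ for at most $\nu m$ points. Hence

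$$\sum_pb_p^2\le\frac{2s}{m}\cdot\frac{\Delta^k\nu m}{2}=s\nu\Delta^k.$$

By (3.3), $s\Delta^k\ge2^{-14}/(\nu L^2)$. Substituting the bound on $\Delta$ proves (3.2). ∎

**Corollary 3.1.** *In Setting 3.1, let $P\subseteq\mathbb R^d$ and let $R$ consist of regions of $\mathbb R^d$. Suppose that, with probability at least $1-1/(2L)$, no point of $\mathbb R^d$ lies in more than $D$ of the ranges chosen by $\xi$. If $\alpha\le M/(2D)$ and some family $R'\supseteq R$ has an $\alpha$-formulation of size $s-1$, then (3.2) holds.*

*Proof.* For $\xi$ in the stated event, the vector $\xi/D$, extended by zeros, lies in $Q(R')$. The function $1-(2D/M)\sum_{r\in R(p)}x_r$ is nonnegative on the formulation. Fact 2.1 gives (3.1). ∎

## 4. Parallelepipeds and unit balls

Theorems 2.1 and 2.2 are two realizations of one configuration of hyperplanes.

### 4.1. The hyperplanes

**Setting 4.1.** Let $d,n,\alpha,f$ be as in Theorem 2.1, with $C$ sufficiently large. Put

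$$D=\lceil7d\log n\rceil,\qquad M=\lceil2\alpha D\rceil,\qquad N=\Big\lfloor\frac f{dM^d}\Big\rfloor\ge1,\qquad \rho=\frac1{2M}.$$

A *block* consists of the points $[N]^d$ and the $n_0=dM^dN\le f$ hyperplanes

$$z_1+tz_2+\dots+t^{d-1}z_d=b,\qquad t\in[M],\ \ b\in[dM^{d-1}N].$$

Let $(P,R)$ be the disjoint union of $\lfloor n/n_0\rfloor$ blocks. Call $\xi$ *shallow* if no block has $D+1$ chosen hyperplanes with a common point in $\mathbb R^d$.

**Lemma 4.1.** *Suppose that (3.1) holds for all shallow $\xi$, with matrices of order $s$. Then $s-1\ge nf^{d-1}/(\alpha\log n)^C$.*

*Proof.* Every point of $P$ lies on exactly one hyperplane of its block for each $t$. Any $d$ distinct hyperplanes of a block have at most one common point, since either two of them are parallel or their normals form a Vandermonde matrix. Thus Setting 3.1 holds with $k=d$ and

$$\frac1\nu=m\ge\frac n{2f}\Big(\frac f{2dM^d}\Big)^d.$$

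Any $D+1$ concurrent hyperplanes meet at a vertex of the arrangement of their block. There are at most $n^d$ vertices in all, and each lies on at most $M$ hyperplanes. So $\xi$ fails to be shallow with probability at most $n^d(M\rho)^{D+1}\le n^{-6d}$. Since $M\le n$, we have $2L=6(2M^2)^{2d-2}\le n^{6d}$, and Theorem 3.1 applies.

We may assume that $s\le n^d$. Then $\ln(Ls)=O(\log n)$. Both $L$ and $M$ are $(\alpha\log n)^{O(1)}$, so (3.2) gives the claim for sufficiently large $C$. ∎

Fix $\eta>0$, and let the *slab* of a hyperplane be its closed $\eta$-neighborhood. We take $\eta$ so small that the following hold within a block.

1. A point of $[N]^d$ lies in a slab only if it lies on the hyperplane.
2. Slabs have a common point only if their hyperplanes do.

The second condition can be met because there are finitely many subfamilies, and the residual of an inconsistent linear system is bounded away from zero.

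### 4.2. From hyperplanes to parallelepipeds

*Proof of Theorem 2.1.* Intersect each slab with $\{z: 0\le z_2,\dots,z_d\le N\}$. The result is a parallelepiped, and a shear depending only on $t$ turns it into an axis-parallel box. Translate the blocks so that they are pairwise disjoint, and add isolated boxes to reach $n$ ranges. This gives (a) and (b).

If $\xi$ is shallow, then $\xi/D$, extended by zeros, is feasible for (1.1). As in Corollary 3.1, an $\alpha$-formulation of size $s-1$ yields (3.1) for all shallow $\xi$. Lemma 4.1 gives (c). ∎

The polytope $Q(R)$ depends only on which subfamilies intersect. Small generic enlargements of the ranges therefore put the example in general position.

**Remark 4.1.** In the plane, a constant number of slopes already forces size $n^{2-\delta}$, for any constants $\alpha\ge1$ and $\delta\in(0,1)$. Use the same construction with $f=n$, $D=\lceil27/\delta\rceil$ and $\rho=n^{-\delta/9}$. Then $M$ is constant, $L=O(n^{2\delta/9})$, and $\xi$ fails to be shallow with probability $O(1/n)$. Corollary 3.1 gives size $\Omega(n^{2-8\delta/9}/\log^2n)$.

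### 4.3. From hyperplanes to balls

We represent a hyperplane by two balls that overlap in a thin lens. Together they add one unit of depth across the whole block, and a second unit on the hyperplane. One more ball per block cancels the variation in the first contribution.

*Proof of Theorem 2.2.* Use Setting 4.1 with $\lfloor n/3\rfloor$ in place of $n$, with $\alpha=3$, and with $f=\lfloor1/(3\varepsilon)\rfloor$. The conditions on $f$ hold when the constant in Theorem 2.2 is large enough. Note that $M=6D$.

For each hyperplane $r$, fix a point $o$ on it and a unit normal $u$. Let $A_r^+$ and $A_r^-$ be the balls of radius $\Lambda$ centered at $o\pm(\Lambda-\eta)u$. Their intersection lies in the slab of $r$. For sufficiently large $\Lambda$, a point of $[N]^d$ lies in both balls if it is on $r$, and in exactly one of them otherwise.

Add to each block a ball $A_0$ of radius $\Lambda$ that contains $[N]^d$. Place the blocks far apart, add isolated balls to reach $n$, and scale by $1/\Lambda$.

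Put $W=n_0+D$. Given $\xi$, define $x(\xi)$ in each block by

$$x_{A_r^+}=x_{A_r^-}=\frac{\xi_r}W,\qquad x_{A_0}=\frac{n_0-\sum_r\xi_r}W,$$

where the sum is over the hyperplanes of that block. The isolated balls get value zero.

Write $\operatorname{load}_q(x)$ for the sum of $x$ over the balls containing $q$. For any $q\in\mathbb R^d$, the number $W\operatorname{load}_q(x(\xi))$ is at most $n_0$ plus the number of chosen $r$ with $q\in A_r^+\cap A_r^-$. Hence $x(\xi)$ is feasible for (1.1) when $\xi$ is shallow. For $p\in P$ we have exactly

$$W\operatorname{load}_p(x(\xi))=n_0+|\xi|_p.$$

On a $(1+\varepsilon)$-formulation,

$$W\operatorname{load}_p(x)-n_0\le D+\varepsilon n_0+\varepsilon D\le3D=M/2.$$

So the affine function $1-(2/M)(W\operatorname{load}_p(x)-n_0)$ is nonnegative there. Its value at $x(\xi)$ is $1-2|\xi|_p/M$. Fact 2.1 and Lemma 4.1 complete the proof. ∎

## 5. Axis-parallel boxes

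### 5.1. The lower bound

We overlay about $K^{d-1}$ grids of boxes. A mild random sample of these boxes has depth only $O(K)$, and the quotient of the two is the ratio in Theorem 2.3.

**Lemma 5.1.** *Let $N\ge2$ and $K\ge1$ be integers, and let $M=\binom{K+d-1}{d-1}$. There are $MN^K$ boxes and $N^{dK}$ points in $\mathbb R^d$ such that*

*(a) each of the points lies in exactly $M$ boxes;*

*(b) two distinct boxes share at most an $N^{-K-1}$ fraction of the points;*

*(c) boxes with a common point in $\mathbb R^d$ share one of the given points.*

*Proof.* For each $t\in\mathbb Z_{\ge0}^d$ with $\sum_it_i=K$, tile $[0,1)^d$ by half-open boxes with side lengths $N^{-t_1},\dots,N^{-t_d}$. Take as points the centers of the grid cells of side $N^{-K}$. Every box is a union of these cells, which gives (a) and (c).

Boxes of one tiling are disjoint. For $t\ne t'$ we have $\sum_i\max(t_i,t'_i)\ge K+1$, so boxes of different tilings intersect in volume at most $N^{-K-1}$. This gives (b). Shrinking the boxes slightly makes them closed and preserves all three properties. ∎

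*Proof of Theorem 2.3(a).* Let $N=\lceil\lambda^{12d}\rceil$ and $K=\lfloor\log n/(2\log N)\rfloor$. If $K=0$, then $\log n/\log\lambda=O(1)$, and the claim follows from $\alpha\ge1$. Otherwise

$$K=\Theta(\log n/\log\lambda),\qquad N^{2K}\le n\le N^{4K},\qquad M\le(\log n)^{d-1}\le\lambda^{(d-1)/2}.$$

Take $g=\lfloor n/(MN^K)\rfloor\ge1$ disjoint copies of the configuration of Lemma 5.1, and add isolated boxes to reach $n$. The copies satisfy Setting 3.1 with $k=2$ and

$$m\le N^{(d+4)K},\qquad \frac1\nu=gN^{K+1}\ge\frac{nN}{2M}.$$

Choose $\rho=N^{-1/32}/M$ and $D=32(d+5)K$. Then $L=3M^4N^{1/16}\le N/2$. By Lemma 5.1(c), the sample has depth greater than $D$ with probability at most

$$m(M\rho)^{D+1}\le N^{-K}\le1/(2L).$$

Suppose there is an $\alpha$-formulation of size $s-1\le\lambda n$ with $\alpha\le M/(2D)$. Then $\ln(Ls)=O(\log n)$, and Corollary 3.1 gives

$$s=\Omega\Big(\frac{nN^{3/4}}{M^{17}\log^2n}\Big)=\Omega(\lambda^7n).$$

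The last step uses $N^{3/4}\ge\lambda^{9d}$ and $M^{17}\log^2n\le\lambda^{9d-7}$. This is a contradiction for large $n$. Hence $\alpha>M/(2D)=\Omega(K^{d-2})$. ∎

### 5.2. A matching linear formulation

Replace the endpoints on each axis by their ranks, putting left endpoints first in case of ties. This preserves $Q(R)$, so we may assume that the endpoints on each axis are distinct integers in $[2n]$. Two of the dimensions can be handled without loss.

**Lemma 5.2.** *For $q$ axis-parallel rectangles in the plane, $Q(R)$ is the projection of a linear program with $O(q\log(2q))$ nonnegative variables and inequalities.*

*Proof.* Build a segment tree on the vertical coordinates, and sweep a vertical line through the $2q$ events. Each node $v$ has two current variables, both initially zero. The variable $a_v$ is the sum of $x_r$ over the rectangles that meet the sweep line and are stored at $v$. The variable $m_v$ is subject to $m_v\ge a_v+m_w$ for each child $w$, or to $m_v\ge a_v$ if $v$ is a leaf. After every event we require $m_{\mathrm{root}}\le1$.

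An event for a rectangle $r$ affects only its canonical nodes and their ancestors, which are $O(\log(2q))$ nodes in all. At the canonical nodes, create new variables with $a_v^{\mathrm{new}}=a_v^{\mathrm{old}}\pm x_r$. At every affected node, create a new $m_v$ together with its inequalities.

For fixed $x\ge0$, the least feasible value of each copy of $m_{\mathrm{root}}$ is the maximum load on the corresponding sweep line. These least values are attained simultaneously. So the system is feasible exactly when $x\in Q(R)$. ∎

*Proof of Theorem 2.3(b).* Let $b=\lfloor\lambda^{1/(3(d-2))}\rfloor\ge2$. Define the *level* of an interval to be the largest $j$ such that it contains a multiple of $b^j$. There are $H=\lfloor\log_b(2n)\rfloor+1=O(\log n/\log\lambda)$ levels.

An interval of level $j$ contains fewer than $b$ multiples of $b^j$. If it contains a number $y$, then it also contains $b^j\lfloor y/b^j\rfloor$ or $b^j\lceil y/b^j\rceil$.

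Give each box the vector $(j_1,\dots,j_{d-2})$ of the levels of its first $d-2$ sides. For such a vector and a point $z\in\prod_ib^{j_i}\mathbb Z$, form the *slice* consisting of the boxes that have this vector and whose first $d-2$ sides contain $z$. Apply Lemma 5.2 to the projection of each nonempty slice onto the last two coordinates. Let $F$ be the set of $x\ge0$ satisfying all these systems.

If boxes of one slice have projections with a common point, then the boxes themselves have a common point. Thus $Q(R)\subseteq F$.

Conversely, fix $p\in\mathbb R^d$. The boxes of $R(p)$ are covered by at most $(2H)^{d-2}$ slices. For $x\in F$, the boxes of $R(p)$ in any one slice have total value at most $1$. Thus $F\subseteq(2H)^{d-2}Q(R)$.

Each box lies in at most $b^{d-2}$ slices. Including slack variables, the size is $O(nb^{d-2}\log n)=O(\lambda^{5/6}n)$, which is at most $\lambda n$ for large $n$. ∎

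Corollary 2.1 follows by taking $d=3$ and $\lambda=n^{\Theta(1/\alpha)}$ in the two parts of Theorem 2.3.
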